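# Generalized cross-validation is asymptotically optimal for constrained penalized splines

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Cone projection; convex regression; degrees of freedom; monotone regression; oracle inequality.

*MSC 2020:* Primary 62G08; secondary 62G20.

*Abstract:* Monotone and convex penalized splines are routinely tuned by generalized cross-validation (GCV), with degrees of freedom computed from the face of the constraint cone that contains the fit. We prove that this rule does nearly as well as an oracle who knows the regression function. The setting is a well-conditioned design, equally spaced knots, and a difference penalty whose order is at least that of the constraint. For normal errors, and more generally for error densities of bounded variation with a bounded Stein kernel, the loss of the selected fit is with high probability at most $1+\eta$ times the smallest loss over all penalties, plus a polylogarithmic term. The regression function need not be smooth or have the assumed shape, and the number of knots may be as large as $n$ divided by a polylogarithmic factor. For regular designs, between $n^{\delta}$ and $n^{1-\delta}$ knots, and a smooth function outside the null space of the penalty, the ratio of the two losses tends to one, for all log-concave errors among others. The inequality extends to the choice between constrained and unconstrained fits, and to identifiable partial linear, additive and varying coefficient models with small leverages.

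## 1. INTRODUCTION AND BACKGROUND

Suppose that a curve $f$ on $[0,1]$ is to be recovered from observations

$$y_i=f(x_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $x_i$ are fixed and the $\epsilon_i$ are standardized *iid* errors. Write $\mu_i=f(x_i)$. Take $k$ equally spaced knots from $0$ to $1$, continued at the same spacing outside the interval, and let $B$ be the $n\times m$ design matrix of the $m=k+p-1$ B-splines of degree $p$. The constrained penalized spline is $\hat\mu(\lambda)=B\hat b$, where $\hat b$ minimizes

$$\|y-Bb\|^2+\lambda\|\Delta^q b\|^2\quad\text{over}\quad \mathcal C_r=\{b:\Delta^r b\ge0\}\tag{2}$$

and $\Delta$ is the forward difference operator. Without the constraint this is the P-spline of Eilers & Marx (1996). When $p=r+1$, the cone describes exactly the nondecreasing quadratic splines ($r=1$) or the convex cubic splines ($r=2$), and (2) is the estimator of Meyer (2012), who used $q=3$. Throughout, $1\le r\le q<m$.

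Meyer (2012) studied convergence rates for deterministic sequences of penalties. For data analysis she proposed choosing $\lambda$ by GCV, as though the fit were a linear smoother on the face of the cone where it happens to lie. She also proposed checking the shape by comparing the constrained and unconstrained GCV scores. The argument for this criterion was a simulation showing that deleting an observation seldom changes the face. Wood (1994) and Pya & Wood (2015) also tune shape-constrained splines by cross-validation criteria. The estimator used in practice is thus the tuned one, and the question is whether the tuning works.

For linear smoothers the answer is classical. Li (1986) proved that the GCV of Craven & Wahba (1979) is asymptotically optimal for ridge regression and smoothing splines: the loss of the selected fit, divided by the smallest attainable loss, tends to one. Kneip (1994) gave finite-sample bounds for $C_p$ selection among ordered smoothers, and Bellec & Yang (2020) obtained sharper ones by aggregation. These arguments use a fixed family of commuting matrices. In (2) the smoother matrix is random and jumps as $\lambda$ varies.

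Less is known for nonlinear fits. Meyer & Woodroofe (2000), Kato (2009), and Chen, Lin, & Sen (2020) computed the divergence of constrained estimators, which gives an unbiased risk estimate at each fixed $\lambda$ under normal errors. The last of these papers examined the loss ratio of the tuned estimator by simulation. Bellec & Zhang (2021) proved oracle inequalities for choosing among finitely many Lipschitz estimators under normal errors, with a remainder that grows as a power of the number of candidates. Barnhard (2026) treated parametrized nonlinear families under smoothness conditions and normal errors. Fathi et al. (2022) used Stein kernels to bound the bias of Stein's risk estimate when the errors are not normal. To our knowledge, no counterpart of Li's theorem has been proved for a shape-constrained spline.

This paper gives one. Section 2 contains a finite-sample oracle inequality over all $\lambda\ge0$, for a well-conditioned design and errors with a sufficiently regular density. Asymptotic optimality and convergence rates for the tuned fit are derived from it. Section 3 applies the inequality to the check of the shape assumption, Section 4 treats models with covariates and several penalties, and Section 5 discusses limitations. Proofs are in the appendix.

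## 2. CROSS-VALIDATED CONSTRAINED SPLINES

Let $J=\{i:(\Delta^r\hat b)_i>0\}$. The face containing $\hat b$ spans the space $\{b:(\Delta^rb)_i=0\text{ for }i\notin J\}$. Minimizing the criterion in (2) over this space gives a linear smoother $P_J$, and $\hat\mu(\lambda)=P_Jy$. Following Meyer (2012), put

$$\mathrm{edf}(\lambda)=\operatorname{tr}P_J,\qquad \mathrm{GCV}(\lambda)=\frac{\|y-\hat\mu(\lambda)\|^2}{\{1-\mathrm{edf}(\lambda)/n\}^2}.$$

The loss is $L(\lambda)=\|\hat\mu(\lambda)-\mu\|^2$.

Let $\Lambda\subseteq[0,\infty)$ be the set of penalties searched. It may be a grid, a data-dependent set, or the whole half-line. Because GCV is discontinuous, its infimum need not be attained. We call $\hat\lambda\in\Lambda$ a *GCV choice* if $\mathrm{GCV}(\hat\lambda)\le(1+1/n)\inf_\Lambda\mathrm{GCV}$.

We suppose throughout that the errors have a density $g$ of finite total variation $V$, positive on an open interval and zero elsewhere. On that interval the *Stein kernel* is

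$$\tau(x)=\frac1{g(x)}\int_x^\infty t\,g(t)\,dt.$$

It has mean one, and it is identically one for the normal density. The finite-sample result uses two assumptions.

**(A1)** $\tau\le\bar\tau<\infty$.

**(A2)** The ratio of the largest to the smallest eigenvalue of $B^tB$ is at most $\kappa$.

Normal errors, uniform errors and finite normal mixtures satisfy (A1). Define

$$N=n+V+\|\mu\|/\sigma,\qquad \ell=\bar\tau\log N.$$

For bounded $f$ and a fixed error distribution, $\ell$ is of order $\log n$.

**Theorem 1.** *Assume (A1) and (A2), and fix $A>0$. There is a constant $C$, depending only on $p,q,\kappa,A$, with the following property. If $0<\eta\le1$ and $m\le \eta^2n/(C\ell^{14})$, then for every $\mu\in\mathbb R^n$, with probability at least $1-N^{-A}$, the bounds*

$$\sigma^2\,\mathrm{edf}(\lambda)\le C\{\ell^6L(\lambda)+\sigma^2\ell\},\tag{3}$$

$$\big|\mathrm{GCV}(\lambda)-\sigma^2\|\epsilon\|^2-L(\lambda)\big|\le\eta L(\lambda)+C\sigma^2\ell^7/\eta\tag{4}$$

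*hold simultaneously for all $\lambda\ge0$, and every GCV choice satisfies*

$$L(\hat\lambda)\le(1+\eta)\inf_{\lambda\in\Lambda}L(\lambda)+C\sigma^2\ell^7/\eta.\tag{5}$$

*The same is true for the unconstrained fit.*

The loss is not divided by $n$, so in nonparametric problems the first term in (5) is typically a power of $n$ and dominates the second. The theorem covers functions with flat stretches or jumps, and functions that violate the constraint. In those cases many constraints stay active however large $n$ is.

Inequality (3) is the main step. Stein's identity suggests that GCV estimates differences in loss with an error of order $(L+\mathrm{edf})^{1/2}$ when $\sigma=1$. This is useful only if the edf is not too large compared with the loss, and for general convex constraints it can be. For example, the projection of a standard normal vector onto the cube $[-m^{-1/2},m^{-1/2}]^m$ has loss at most one but lies on a face of dimension of order $m^{1/2}$. We exclude such behaviour for splines by treating (2) as a discrete obstacle problem. Whatever the set of active constraints, $\hat b$ turns out to be close to a piecewise polynomial whose number of pieces is at most a polylogarithmic multiple of the edf.

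For the asymptotic results, $\sigma$, $g$, $p$, $q$ and $r$ are fixed, and we use the following conditions.

**(A3)** $q\le p+1$ and $n^\delta\le m\le n^{1-\delta}$ for some $\delta>0$. For some $\kappa_0$, each subinterval of $[0,1]$ of length $t\ge\kappa_0(\log n)/n$ contains between $nt/\kappa_0$ and $\kappa_0nt$ design points.

**(A4)** $\tau(x)/(1+x^2)$ is bounded, and $E|\epsilon_1|^\beta<\infty$ for a large constant $\beta=\beta(q,\delta)$ specified in the appendix.

The design condition holds for equally spaced points. It also holds, almost surely for large $n$, for points sampled from a density bounded away from zero and infinity. Every log-concave density satisfies (A4), including the double-exponential, and so does a $t$ density with enough degrees of freedom.

**Theorem 2.** *Assume (A3) and (A4). Let $f\in C^r[0,1]$ be any function other than a polynomial of degree less than $q$. Then, whether or not $f$ has the assumed shape, every GCV choice satisfies*

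$$\frac{L(\hat\lambda)}{\inf_{\lambda\in\Lambda}L(\lambda)}\to1\quad\text{in probability.}$$

The excluded polynomials form the null space of the penalty, which must be excluded in the linear theory too.

**Corollary 1.** *Assume (A3) and (A4), with $r\in\{1,2\}$, $p=r+1$, $m\ge n^{1/(2q+1)}$ and $\Lambda=[0,\infty)$. If $f\in C^q[0,1]$ is nondecreasing ($r=1$) or convex ($r=2$), then $L(\hat\lambda)/n=O_p(n^{-2q/(2q+1)})$.*

The tuned fit therefore attains the optimal rate. Unlike the argument in Meyer (2012), this does not require the unconstrained fit to noise-free data to satisfy the constraints.

## 3. CHOICE OF SHAPE ASSUMPTIONS

The term $\sigma^2\|\epsilon\|^2$ in (4) is the same for every model, so GCV scores may be compared across models. By a *specification* we mean a choice of $k$, $p$ and $q$, together with a constraint $\Delta^rb\ge0$, a constraint $\Delta^rb\le0$, or no constraint.

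**Theorem 3.** *Consider a fixed list of at most $n^A$ specifications, each satisfying the conditions of Theorem 1, with common bounds on $p,q,\kappa$ and a sufficiently large common $C$. With probability at least $1-N^{-A}$, any fit that minimizes GCV over specifications and penalties, to within the factor $1+1/n$, has loss at most*

$$(1+\eta)L_*+C\sigma^2\ell^7/\eta,$$

*where $L_*$ is the infimum of the loss over the same specifications and penalties.*

Meyer's check is the case of two specifications that differ only in whether the constraint is imposed. Let $L_C$ and $L_U$ be the infima over $\lambda\ge0$ of the constrained and unconstrained losses. On the event in Theorem 3, the check selects the better model whenever the larger of these exceeds $1+\eta$ times the smaller by more than $C\sigma^2\ell^7/\eta$.

**Corollary 2.** *Assume (A3) and (A4), and let both searches be over $[0,\infty)$.*

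*(i) For $f$ as in Theorem 2, the loss of the fit selected by the check, divided by $\min(L_C,L_U)$, tends to one in probability.*

*(ii) Let $m\ge n^{1/(2q+1)}$, and let $f$ vary with $n$ in a bounded subset of $C^q[0,1]$. If*

$$n^{2q/(2q+1)}\min_{b\in\mathcal C_r}\frac{\|Bb-\mu\|^2}{n}\to\infty,$$

*then the check rejects the shape with probability tending to one.*

By (i), an analyst who tries a shape constraint and lets GCV decide obtains, to first order, the whole benefit of the constraint when it helps and pays nothing when it does not. Part (ii) extends the power statement in Theorem 1 of Meyer (2012) from fixed violations to violations that shrink almost as fast as the estimation error.

## 4. EXTENSIONS

Let $Z$ be a matrix of covariates and let $B_1,\dots,B_d$ be matrices with $n$ rows. Define the fit by minimizing

$$\Big\|y-Z\alpha-\sum_{j=1}^dB_jb_j\Big\|^2+\sum_{j=1}^d\lambda_j\|\Delta^{q_j}b_j\|^2.\tag{6}$$

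Each block $b_j$ has $m_j>q_j$ entries. It is either subject to $\Delta^{r_j}b_j\ge0$ with $1\le r_j\le q_j$, or it is free, in which case we set $r_j=1$. Decreasing and concave components are obtained by changing the sign of $B_j$.

With $d=1$ this is the partial linear model. Spline bases in different predictors give the additive model, and multiplying the rows of a spline basis by a covariate gives a varying coefficient term. The edf is again the trace of the smoother on the span of the active face. We assume:

**(B1)** After multiplying each $B_j$ by a scalar, the eigenvalues of $B_j^tB_j$ lie in $[1,\kappa]$.

**(B2)** With this scaling, $\|Z\alpha+\sum_jB_jb_j\|^2\ge n^{-\kappa}\sum_j\|\Delta^{r_j}b_j\|^2$ for all $\alpha,b_1,\dots,b_d$.

Condition (B2) is a weak form of identifiability. It allows the components to share an intercept and to be nearly collinear. Let $H$ be the orthogonal projection onto the column space of $[Z,B_1,\dots,B_d]$, and let $h=\max_iH_{ii}$ be the largest leverage.

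**Theorem 4.** *Assume (A1), (B1) and (B2), and fix $A>0$. There is a constant $C$, depending only on $d$, $\max_jq_j$, $\kappa$ and $A$, with the following property. If $0<\eta\le1$ and $h\le\eta^2/(C\ell^{14})$, then for every $\mu\in\mathbb R^n$, with probability at least $1-N^{-A}$, (3) and (4) hold for all $\lambda\in[0,\infty)^d$, and (5) holds for every GCV choice in any $\Lambda\subseteq[0,\infty)^d$.*

The number of covariates is restricted only through $h$ and (B2), and $\mu$ need not have the additive form.

## 5. DISCUSSION

The face-based GCV criterion was motivated by the stability of the face when one observation is deleted. The proof here does not use that stability. It combines a deviation inequality for Stein's identity, made uniform in $\lambda$, with the bound (3) on the degrees of freedom.

The results have several limitations. The powers of $\ell$ and the moment order $\beta$ have not been optimized, so the bounds are not numerically informative in small samples. The errors must have a density, and the Poisson and Bernoulli versions of the method are not covered. Nor are penalties of lower order than the constraint, or two constraints on the same component. Finally, Section 3 justifies the GCV check as a way of choosing an estimator. It does not bound the probability of rejecting a true shape when the two models have nearly equal losses.

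## APPENDIX

We prove Theorem 4 first. Lemmas 1–3 show that $\epsilon^t(\hat\mu-\mu)$ is close to the edf, uniformly in $\lambda$. Lemmas 4–6 bound the same quantity by a fraction of the edf plus a multiple of the loss. Together these give (3), and the rest follows.

Take $\sigma=1$ and scale the $B_j$ as in (B1). Constants $c,C>0$ depend only on the quantities allowed in the theorem and may change from line to line. An event is *likely* if its probability is at least $1-N^{-A'}$, where $A'$ can be made as large as we wish by enlarging the constants. Intervals of indices are sets of consecutive integers, and $|I|$ is the number of indices in $I$.

Put $\theta_j=\Delta^{r_j}b_j$ and $s_j=q_j-r_j$. Let $T_j\theta_j$ be the vector whose $r_j$th differences are $\theta_j$ and whose first $r_j$ entries are zero. Let $\mathcal Z$ be spanned by the columns of $Z$ and by the images under each $B_j$ of the polynomial sequences of degree less than $r_j$. Let $\Pi$ be the projection onto $\mathcal Z$, and set

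$$X=(I-\Pi)[B_1T_1,\dots,B_dT_d].$$

By (B1) and (B2), the singular values of $X$ lie in $[N^{-C},N^C]$. The fit is $\hat\mu=\Pi y+X\hat\theta$, where $\hat\theta$ minimizes

$$\Psi_\lambda(\theta)=\|y-X\theta\|^2+\sum_j\lambda_j\|\Delta^{s_j}\theta_j\|^2=\|y\|^2-2y^tX\theta+\theta^t\Omega_\lambda\theta$$

subject to nonnegativity of the constrained blocks. The multiplier $\nu=\Omega_\lambda\hat\theta-X^ty$ vanishes on free blocks. On constrained blocks, $\nu_i\ge0$ and $\nu_i\hat\theta_i=0$. For feasible $\theta$,

$$\Psi_\lambda(\theta)-\Psi_\lambda(\hat\theta)\ge\|X(\theta-\hat\theta)\|^2\ge N^{-C}\|\theta-\hat\theta\|^2.\tag{7}$$

Call a constrained index with $\hat\theta_i=0$ a *contact*, and let $J$ be the set of all other indices. Then $\hat\mu=P_Jy$, where the symmetric matrix $P_J$ is determined by

$$v^tP_Jv=\|\Pi v\|^2+\max_{\operatorname{supp}\theta\subseteq J}\{2v^tX\theta-\theta^t\Omega_\lambda\theta\}.\tag{8}$$

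We have $\Pi\le P_J\le H$. Deleting an index from $J$ subtracts a nonnegative definite matrix of rank at most one, so it lowers the trace by at most one.

The set of $y$ giving a particular $J$ is convex, and the fit is continuous in $y$. Hence the fit is 1-Lipschitz, with Jacobian $P_J$ almost everywhere. Write $u=\hat\mu-\mu$ and $\mathcal T=\operatorname{diag}\{\tau(\epsilon_i)\}$.

### A.1. A uniform form of Stein's identity

The first lemma uses the change of variables familiar for Gaussian measures (Ramer, 1974), carried out in the moment-map coordinates of Fathi (2019).

**Lemma 1.** *Let $u:\mathbb R^n\to\mathbb R^n$ be Lipschitz, with a symmetric Jacobian $0\le P\le I$ almost everywhere. Under (A1), for $|t|\le1/(2\bar\tau)$,*

$$E\exp\Big[t\{\operatorname{tr}(P\mathcal T)-\epsilon^tu\}-\bar\tau t^2\{\operatorname{tr}(P\mathcal T)+\|u\|^2\}\Big]\le1,$$

*where $u$ and $P$ are evaluated at $\epsilon$.*

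*Proof.* Let $G(x)=\int_x^\infty zg(z)\,dz$ and $\phi(x)=\int_0^xdz/\tau(z)$. Since $g$ is bounded and $G$ is continuous and positive where $g>0$, the map $\phi$ is locally Lipschitz, with $\phi'\ge1/\bar\tau$.

Its range is $\mathbb R$. At an infinite endpoint of the support this follows from the bound on $\phi'$. At a finite endpoint it follows from $(\log G)'=-x\phi'$ and $G\to0$.

The inverse $\psi$ of $\phi$ has derivative $\tau(\psi)$. So $\xi_i=\phi(\epsilon_i)$ has density $G(\psi)=e^{-W}$, where $W'=\psi$ is $\bar\tau$-Lipschitz.

Apply $\psi$ coordinatewise. The map $\xi\mapsto\xi+tu(\psi(\xi))$ is the identity plus a contraction, and so is a bi-Lipschitz bijection of $\mathbb R^n$. Changing variables gives

$$E\Big[\det(I+tP\mathcal T)\exp\Big\{-\sum_i\big(W(\xi_i+tu_i)-W(\xi_i)\big)\Big\}\Big]=1.$$

The sum is at most $t\epsilon^tu+\bar\tau t^2\|u\|^2/2$. The eigenvalues of $P\mathcal T$ lie in $[0,\bar\tau]$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The log determinant is therefore at least $(t-\bar\tau t^2)\operatorname{tr}(P\mathcal T)$. ∎

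An *atom* is a vector $B_jv$, where $v_i=i^a$ on some interval, $v_i=0$ elsewhere, and $a\in\{0,\dots,2q_j-1\}$. There are at most $N^C$ atoms.

**Lemma 2.** *The following statements are likely.*

*(a) Both $\big|\|\epsilon\|^2/n-1\big|$ and the operator norm of $H(\mathcal T-I)H$ are at most $C\ell h^{1/2}$.*

*(b) For every $j$ and every interval $I$, $\big|\sum_{i\in I}(B_j^t\epsilon)_i\big|\le C(\ell|I|)^{1/2}$.*

*(c) For every $K\ge1$ and every $v$ in the span of $\mu$, $\mathcal Z$ and $K$ atoms, $|\epsilon^tv|\le C\{\ell(K+\dim\mathcal Z)\}^{1/2}\|v\|$.*

*Proof.* Lemma 1 with constant $u$ gives $E\exp(v^t\epsilon)\le\exp(\bar\tau\|v\|^2)$ for all $v$. A union bound gives (b).

By a covering argument, the squared length of the projection of $\epsilon$ onto a fixed space of dimension $a$ exceeds $C\bar\tau(a+x)$ with probability at most $e^{-x}$. Take $x=CK\log N$ and sum over $K$ and the choices of atoms. This gives (c).

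The first bound in (a) follows from Bernstein's inequality and $h\ge1/n$. For the second, let $o_i$ be the rows of an orthonormal basis matrix for the range of $H$, written as columns. The independent centred matrices $\{\tau(\epsilon_i)-1\}o_io_i^t$ have norm at most $\bar\tau h$, and the sum of their second moments has norm at most $\bar\tau h$. The matrix Bernstein inequality (Tropp, 2012) says that their sum has norm greater than $x$ with probability at most $2n\exp[-x^2/\{2\bar\tau h(1+x/3)\}]$. Take $x=C\ell h^{1/2}$. ∎

On this event, the hypothesis on $h$ gives $\|\epsilon\|^2\le2n$. Consequently $\|y\|\le N$, and $\|\hat\theta\|\le N^C$ for all $\lambda$.

**Lemma 3.** *Fix $\zeta\in[\ell h^{1/2},1/2]$. It is likely that, for all $\lambda\in[0,\infty)^d$,*

$$|\epsilon^tu-\mathrm{edf}|\le C\zeta(\mathrm{edf}+L)+C\ell/\zeta,\tag{9}$$

*where $C$ does not depend on $\zeta$.*

*Proof.* Let $1/\omega=\lceil N^{C_1}\rceil$, where $C_1$ will be chosen last. Exponents written as $N^C$ in this proof do not depend on $C_1$. Consider the grid $\{0,\omega,2\omega,\dots,\omega^{-2}\}^d$, which has at most $(2\omega^{-3})^d$ points.

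By Lemma 2(a), $|\operatorname{tr}(P_J\mathcal T)-\mathrm{edf}|\le C\zeta\,\mathrm{edf}$. Lemma 1 with $t=\pm\zeta/\bar\tau$, Markov's inequality and a union bound then show that (9) is likely to hold at all grid points.

For arbitrary $\lambda$, let $\lambda^\circ$ be the coordinatewise largest grid point not exceeding it, with solution $\theta^\circ$ and multiplier $\nu^\circ$. It suffices to show that $\epsilon^tu$, $L$ and the edf each differ by at most $C$ between $\lambda$ and $\lambda^\circ$.

*Step 1: the solutions are close.* If $\lambda_j^\circ=\omega^{-2}$, then $\|\Delta^{s_j}\theta_j^\circ\|\le\omega\|y\|$. So $\theta_j^\circ$ is within $N^C\omega$ of a polynomial sequence of degree less than $s_j$, which is zero if $s_j=0$. If the block is constrained and $s_j\ge1$, adding a constant of size $N^C\omega$ makes this polynomial nonnegative.

Replace each such block by its polynomial, obtaining a feasible $\theta'$. Then

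$$\Psi_{\lambda^\circ}(\hat\theta)\le\Psi_\lambda(\hat\theta)\le\Psi_\lambda(\theta')\le\Psi_{\lambda^\circ}(\theta^\circ)+N^C\omega.$$

By (7), $\|\hat\theta-\theta^\circ\|\le N^C\omega^{1/2}$. For large $C_1$ this controls $\epsilon^tu$ and $L$.

*Step 2: heavily penalized blocks can be ignored.* Call block $j$ *heavy* if $\lambda_j^\circ>N^{C_2}$. We claim that, for a suitable $C_2$ not depending on $C_1$, deleting all heavy blocks from any index set changes the trace of the smoother by at most $C$, at either $\lambda$ or $\lambda^\circ$.

First delete the first $s_j$ indices of each heavy block, which costs at most $\sum_js_j$. Vectors supported on what remains satisfy $\|\theta_j\|\le n^{s_j}\|\Delta^{s_j}\theta_j\|$ on heavy blocks. For a unit vector $v$, the maximizer in (8) has $\|X\theta\|\le2$ and total penalty at most one, so its heavy part has norm at most $N^{C-C_2/2}$. Setting that part to zero lowers (8) by at most $1/n$ if $C_2$ is large. The trace therefore falls by at most one more, which proves the claim.

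Take $C_1>C_2$, so that $\lambda_j-\lambda_j^\circ<\omega$ on the other blocks. For a fixed index set, the trace is $N^C$-Lipschitz in $\lambda$. Hence $|\mathrm{edf}(\lambda)-\mathrm{edf}(\lambda^\circ)|$ is at most $C$ plus the number of indices outside heavy blocks that are contacts for exactly one of the two solutions.

The rows of $\Omega_\lambda$ and $\Omega_{\lambda^\circ}$ belonging to these indices have norm at most $N^C$ and differ by at most $N^C\omega$. By Step 1 and complementarity, each such index satisfies

$$0\le\theta_i^\circ\le N^C\omega^{1/2},\qquad0\le\nu_i^\circ\le N^C\omega^{1/2}.\tag{10}$$

*Step 3: few indices satisfy (10).* Suppose that (10) holds on a set $S$ of $6d+1$ constrained indices outside heavy blocks. Put $x=X^ty$, and let $\theta^S$ minimize $\Psi_{\lambda^\circ}$ under the additional restriction $\theta_S=0$. This minimizer depends on the data only through $x_{S^c}$.

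Setting $\theta_S^\circ$ to zero raises the objective by at most $N^C\omega$. So (7) gives $\|\theta^S-\theta^\circ\|\le N^C\omega^{1/2}$, and therefore

$$\|x_S-(\Omega_{\lambda^\circ}\theta^S)_S\|\le N^C\omega^{1/2}.\tag{11}$$

Let $\mathcal D$ be the event that (11) holds for some grid point and some set of $6d+1$ constrained indices. To bound its probability, add independent normal noise of standard deviation $t_0=N^{-A'-3}$ to each $\epsilon_i$. This changes the law of $\epsilon$ by at most $nVt_0\le N^{-A'-1}$ in total variation.

Under the new law, $x$ is the sum of a vector of independent normals with standard deviation $N^{-C}$ and another vector independent of it. Condition on everything except the normal coordinates in $S$. Then (11) has probability at most $(N^C\omega^{1/2})^{6d+1}$. Summing over grid points and sets $S$ gives

$$\Pr(\mathcal D)\le N^{-A'-1}+N^C\omega^{-3d}\omega^{3d+1/2},$$

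which is at most $N^{-A'}$ for large $C_1$. Outside $\mathcal D$, at most $6d$ of the indices in Step 2 can satisfy (10). ∎

### A.2. The structure of the constrained fit

Fix $\lambda$ and one block, and drop the block subscript and the hats. Thus $b\in\mathbb R^m$ is the fitted coefficient vector, $\theta=\Delta^rb$, $s=q-r$, and $\lambda$ and $J$ refer to this block. The quantities $u$, $L$ and $D=\mathrm{edf}+1$ still refer to the whole model.

For $\lambda>0$ and an interval $I\subseteq\{1,\dots,m-r\}$, define

$$F(I)=\sup\Big\{\frac{(\sum_iv_i)^2}{\lambda\|\Delta^sv\|^2}:\ v\ge0,\ v\ne0,\ \operatorname{supp}v\subseteq I\cap J\Big\}.$$

Here $v$ is extended by zero to all integers, and an empty supremum is zero. Call $I$ *rigid* if $|I|^{2r-1}F(I)\le1$. Subintervals of rigid intervals are rigid. The next lemma compares an adaptive partition with an eigenvalue count, in the spirit of Birman & Solomyak (1967).

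**Lemma 4.** *If $\lambda>0$, then $\{1,\dots,m-r\}$ can be partitioned into at most $CD\log N$ intervals, each rigid or a singleton.*

*Proof.* Starting from the left, repeatedly take the longest rigid interval, or a singleton if there is none. The union of two consecutive intervals is not rigid. Merge them in consecutive groups of $2q$, discarding an incomplete last group. This gives adjacent nonrigid intervals $I_1,\dots,I_M$, each of length at least $2q$. It suffices to show that $M\le CD\log N$.

Call $j$ *good* if $1<j<M$ and both neighbours of $I_j$ have length at least $|I_j|/2$. From any other interior index we can move to a neighbour of less than half the length. Every index is therefore within $\log_2m$ steps of a good index or an end. Keeping every third good index gives a set $\mathcal G$ for which the triples $\{j-1,j,j+1\}$ are disjoint and $M\le C(|\mathcal G|+1)\log N$.

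For $j\in\mathcal G$, choose $v^j\ge0$ supported in $I_j\cap J$, with sum one and $\lambda\|\Delta^sv^j\|^2\le|I_j|^{2r-1}$. For real coefficients $a_j$, put $b'=T\sum_{j\in\mathcal G}a_jv^j$. The supports are more than $s$ apart, so

$$\lambda\|\Delta^qb'\|^2\le\sum_ja_j^2|I_j|^{2r-1}.$$

On each of $I_{j-1}$ and $I_{j+1}$, the sequence $b'$ is a polynomial of degree less than $r$. The constant $(r-1)$th differences of these two polynomials differ by $a_j$, so one of them has absolute value at least $|a_j|/2$. A polynomial whose $(r-1)$th difference is the constant $a$ has sum of squares at least $ca^2t^{2r-1}$ over any $t\ge r$ consecutive integers. Hence

$$\|Bb'\|^2\ge\|b'\|^2\ge c\sum_ja_j^2|I_j|^{2r-1}\ge c\lambda\|\Delta^qb'\|^2.$$

In (8), take $v=Bb'$ and let $\theta$ be a small constant multiple of $\Delta^rb'$ on this block and zero on the others. This gives $v^tP_Jv\ge c\|v\|^2$ on a space of dimension $|\mathcal G|$. Thus $\mathrm{edf}\ge c|\mathcal G|$. ∎

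For a sequence $\rho$ on an interval $I$, let $\|\rho\|_{*,I}$ be its maximum absolute value plus its total variation on $I$. Put

$$\gamma_I=\ell^{1/2}+\Big\{\sum_{i\in I}(B^tu)_i^2\Big\}^{1/2}.$$

**Lemma 5.** *On the event of Lemma 2, the following holds for every $\lambda$ and every block. There are a decomposition $b=b^0+\rho$ and a partition of $\{1,\dots,m\}$ into at most $C\ell D$ intervals, called cells, such that for each cell $I$:*

*(a) $I$ splits into at most $C\ell$ intervals, called pieces, on each of which $b^0$ is a polynomial of degree less than $2q$;*

*(b) $\|\rho\|_{*,I}\le C\gamma_I|I|^{-1/2}$;*

*(c) on any piece longer than $C\lambda^{1/(2q)}$, the degree is less than $r$.*

*Proof.* We use two elementary facts about a sequence on an interval $U$.

*Summation.* Suppose the partial sums of its $a$th differences are bounded by $M$, where $a\ge1$. Subtract the polynomial of degree less than $a$ that matches its first $a$ values. The remainder is bounded by $M|U|^{a-1}$. So is the total variation of the remainder, provided that $a\ge2$ or the $a$th differences are nonnegative.

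*Rolle's theorem.* If the sequence has $a+1$ zeros, its $a$th differences cannot be all positive or all negative. This holds because the divided difference at the zeros is a convex combination of divided differences at consecutive points.

In particular, suppose $\theta$ has $s$ zeros in $U$. For $a<s$, the maximum of $|\Delta^a\theta|$ on $U$ is then at most the sum of $|\Delta^{a+1}\theta|$. With norms computed within $U$, this gives

$$\|\Delta^a\theta\|_U\le|U|^{s-a}\|\Delta^s\theta\|_U,\qquad0\le a\le s.\tag{12}$$

Make the last $r$ indices singleton cells, and take $\rho=0$ on all singleton cells. If $\lambda=0$, use as the other cells the points of $J$ and the maximal runs of contacts, with $\rho=0$. In this case $\mathrm{edf}\ge|J|$ by (8), and the lemma follows. For $\lambda>0$, use the partition in Lemma 4 and fix a rigid cell $I$.

*Step 1: the optimality conditions.* Put $e=B^t(\epsilon-u)$ and $R=T^te$. Then

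$$\lambda(\Delta^s)^t\Delta^s\theta=R+\nu,\qquad(\Delta^rR)_i=(-1)^re_{i+r}.\tag{13}$$

When $[i-s,i+s]\subseteq I$, the $i$th entry on the left of the first equation is $\lambda(-1)^s(\Delta^{2s}\theta)_{i-s}$.

By Lemma 2(b), the sum of $e$ over any subinterval $U\subseteq I$ is at most $C\gamma_I|U|^{1/2}$ in absolute value. So there is a polynomial $\pi$ of degree less than $r$ such that, on $I$,

$$|R-\pi|\le R_*:=C\gamma_I|I|^{r-1/2}.$$

Cut $I$ into at most $2r$ intervals, on each of which either $\pi>R_*$ throughout or $\pi\le R_*$ throughout. On an interval of the first kind, $R+\nu>0$. By (13) and Rolle's theorem, such an interval contains at most $2s$ contacts. On an interval of the second kind, $R\le2R_*$.

*Step 2: many contacts force $\theta$ to be small.* Let $I'$ be of the second kind. We claim that either $I'$ has at most $C\ell$ contacts, or all but $C\ell$ of its contacts lie in a subinterval $K$, called a *core*, with

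$$\sum_{i\in K}\theta_i\le6R_*F(I)+m^{-r}\le C\gamma_I|I|^{1/2-r}.\tag{14}$$

The second inequality is just rigidity. A free block has no contacts, so assume that $\theta\ge0$.

Suppose that $v\ge0$ is supported in $I'\cap J$ and satisfies

$$\|\Delta^sv\|^2\le3(\Delta^s\theta)^t\Delta^sv.\tag{15}$$

Since $\nu^tv=0$, equation (13) and the definition of $F$ give

$$\Big(\sum_iv_i\Big)^2\le3F(I)R^tv\le6R_*F(I)\sum_iv_i.$$

Thus (14) holds on any interval where $v=\theta$. When $s=0$, take $K=I'$ and let $v$ be the restriction of $\theta$ to $I'$.

When $s\ge1$ we use a cut-off argument of Caccioppoli type. Let $t_1<\dots<t_M$ be the contacts in $I'$, and let $j_*=\lceil C_3\log N\rceil$ for a large constant $C_3$. We may assume that $M\ge6s(j_*+1)$. Define the nested intervals

$$K_j=[\xi_j,\xi_j']=[t_{1+3sj},\,t_{M-3sj}],\qquad0\le j\le j_*.$$

Let $E_j$ be the sum of $(\Delta^s\theta)_i^2$ over those $i$ whose stencil $[i,i+s]$ contains an integer strictly between $\xi_j$ and $\xi_j'$.

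For $j<j_*$, choose a smooth function $0\le\chi\le1$ that vanishes outside $(\xi_j+s,\xi_j'-s)$ and equals one on $[\xi_{j+1}-s,\xi_{j+1}'+s]$. The two windows $[\xi_j,\xi_{j+1}]$ and $[\xi_{j+1}',\xi_j']$ each contain $3s+1$ contacts. We can therefore arrange that $|\chi^{(a)}|\le C|U|^{-a}$ on each window $U$, for $a\le s$.

Put $v=\chi\theta$. The Leibniz rule and (12) give $\|\Delta^sv\|_U\le C_0\|\Delta^s\theta\|_U$ on each window, where $C_0\ge1$ depends only on $s$.

On a stencil not contained in $K_j$ we have $v=0$. On a stencil counted in $E_{j+1}$ we have $v=\theta$. Every other stencil lies in a window and is counted in $E_j-E_{j+1}$. Therefore

$$(\Delta^s\theta)^t\Delta^sv\ge E_{j+1}-C_0(E_j-E_{j+1}),\qquad\|\Delta^sv\|^2\le E_{j+1}+C_0^2(E_j-E_{j+1}).$$

Let $c_0=1/(2C_0^2)$. If $E_j\le(1+c_0)E_{j+1}$ for some $j<j_*$, then (15) holds and we take $K=K_{j+1}$.

Otherwise $E_{j_*}\le(1+c_0)^{-j_*}E_0$, and $E_0\le N^C$. Take $K=K_{j_*}$, which contains at least $6s$ contacts. By (12),

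$$\sum_{i\in K}\theta_i\le m^{s+1/2}E_{j_*}^{1/2}\le m^{-r}$$

when $C_3$ is large. In both cases at most $6sj_*$ contacts of $I'$ lie outside $K$. This proves the claim.

*Step 3: the decomposition.* The cell $I$ now consists of at most $2r$ cores, at most $C\ell$ single contacts, and at most $C\ell$ intervals without contacts, which we call *gaps*. These are the pieces.

On a single contact take $\rho=0$. On a core $K$, summation and (14) express $b$ as a polynomial of degree less than $r$ plus a remainder with $\|\rho\|_{*,K}\le C\gamma_I|I|^{-1/2}$.

On a gap $U$ we have $\nu=0$. By (13), $\lambda(\Delta^{2q}b)_i=(-1)^qe_{i+q}$ whenever $[i,i+2q]\subseteq U$. Summation expresses $b$ as a polynomial of degree less than $2q$ plus a remainder with

$$\|\rho\|_{*,U}\le C\gamma_I|U|^{2q-1/2}/\lambda\le C\gamma_I|I|^{2r-3/2}\,|U|^{2s+1}/\lambda.\tag{16}$$

To add these bounds, place on each gap a nonnegative smooth bump of fixed shape and height $|U|^{2s}$, and let $v$ be the sum of the bumps. Then $\sum_iv_i\ge c\sum_U|U|^{2s+1}$. A stencil meets at most $s+1$ gaps, so $\|\Delta^sv\|^2\le C\sum_U|U|^{2s+1}$. It follows that

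$$\sum_U|U|^{2s+1}/\lambda\le CF(I)\le C|I|^{1-2r}.\tag{17}$$

Since $\|\rho\|_{*,I}$ is at most three times the sum of the corresponding norms over the pieces, (16) and (17) give (b). Also, (17) gives $|U|^{2q}\le C\lambda$ for every gap, which proves (c). ∎

**Lemma 6.** *On the event of Lemma 2, $|\epsilon^tu|\le D/4+C\ell^6L$ for all $\lambda$.*

*Proof.* Put $\Gamma=\ell^2D+L$. Summing over the cells of all blocks gives $\sum_I\gamma_I^2\le C\Gamma$.

Let $M\ge\ell$ be an integer. Cut each cell $I$ into $M$ nearly equal parts, or into singletons if $|I|\le M$. Cut again wherever the cumulative variation of $\rho$ reaches or passes a multiple of $1/M$ of its total. This gives at most $2M+1$ parts. Each is a singleton or has length at most $2|I|/M$, and the variation of $\rho$ on each is at most $C\gamma_I|I|^{-1/2}/M$.

On each part subtract from $\rho$ its first value, and call the result $\rho'$. It vanishes on singletons. Summation by parts and Lemma 2(b) give

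$$\Big|\sum_{i\in I}(B^t\epsilon)_i\rho_i'\Big|\le C(\ell/M)^{1/2}\gamma_I\le C\gamma_I^2M^{-1/2}.$$

Also $\sum_{i\in I}\rho_i'^2\le C\gamma_I^2/M^2$.

The vector $u'=u-\sum_jB_j\rho_j'$ lies in the span of $\mu$, $\mathcal Z$ and at most $C\ell DM$ atoms. Its norm is at most $L^{1/2}+C\Gamma^{1/2}/M$, and $\dim\mathcal Z\le D$. Lemma 2(c) now yields

$$|\epsilon^tu|\le C\ell(DM)^{1/2}\big(L^{1/2}+\Gamma^{1/2}/M\big)+C\Gamma M^{-1/2}\le C\ell(DML)^{1/2}+C\Gamma M^{-1/2}.$$

Take $M=\lceil C_4\ell^4\rceil$ with $C_4$ large. The last term is then at most $D/8+L$, and the preceding one is at most $D/8+C\ell^6L$. ∎

### A.3. Proofs of the theorems and corollaries

*Proof of Theorem 4.* Apply Lemma 3 with a small constant $\zeta$, and then Lemma 6. This gives $\mathrm{edf}\le\mathrm{edf}/2+C\ell^6L+C\ell$, which is (3).

Apply Lemma 3 again with $\zeta=c\eta/\ell^6$, which is permitted by the hypothesis on $h$. We have $\mathrm{edf}/n\le h\le\zeta$ and $\|y-\hat\mu\|^2=\|\epsilon\|^2-2\epsilon^tu+L$. Expanding the denominator of GCV gives

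$$\mathrm{GCV}-\|\epsilon\|^2-L=2(\mathrm{edf}-\epsilon^tu)+2\,\mathrm{edf}\Big(\frac{\|\epsilon\|^2}n-1\Big)+O\{h(\mathrm{edf}+|\epsilon^tu|+L)\}.$$

By (9), Lemma 2(a) and (3), the right side is at most $C\zeta\ell^6L+C\ell/\zeta$ in absolute value. For small $c$ this is (4).

Finally, use (4) at $\hat\lambda$ and at any $\lambda\in\Lambda$, with $\eta$ replaced by a small multiple of itself. Since $\|\epsilon\|^2/n\le2$ and $1/n\le h$, the factor $1+1/n$ in the definition of $\hat\lambda$ is absorbed. This gives (5). ∎

*Proof of Theorems 1 and 3.* Each row of $B$ has at most $p+1$ nonzero entries, which are nonnegative and sum to one. Thus each row has norm at most one, and $\operatorname{tr}B^tB\ge n/(p+1)$. By (A2), $h\le\kappa(p+1)m/n$.

After scaling, (B1) holds and $\|Bb\|^2\ge4^{-r}\|\Delta^rb\|^2$, which gives (B2) on enlarging $\kappa$. Theorem 1 is therefore a case of Theorem 4.

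For Theorem 3, apply (4) to each specification with $2A$ in place of $A$, take a union bound, and argue as for (5). ∎

*Proof of Theorem 2.* Constants may now depend on $f$, $\sigma$, $g$ and $\kappa_0$. Put $c_*=\min(\delta,1/q)/100$ and $\beta=2+40/c_*$.

First we verify (A2). Split each knot interval into $2p+1$ equal parts. For large $n$, each part contains of the order of $n/m$ design points. The sum of squares of a spline at the design points of the knot interval is therefore comparable to $n/m$ times the sum of squares of its $p+1$ relevant coefficients. So all eigenvalues of $B^tB$ are of order $n/m$.

Next we reduce to (A1). Choose $a_n<0<a_n'$ with $G(a_n)=G(a_n')=n^{-2}$, where $G$ is as in Lemma 1. All errors lie in $(a_n,a_n')$ with probability $1-O(1/n)$, and both endpoints are $O(n^{2/(\beta-1)})$.

Conditionally on this event, the errors are *iid* with mean zero, variance tending to one, and densities of uniformly bounded variation. Their Stein kernel is $(G-n^{-2})/g\le\tau\le Cn^{4/(\beta-1)}$. After restandardizing, we therefore have $\ell\le n^{c_*/10}$ for large $n$.

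Theorem 1 applies with $\eta=n^{-c_*/10}$, and its remainder is $O(n^{0.8c_*})$. It remains to show that, on the likely events above and for large $n$,

$$\inf_{\lambda\ge0}L(\lambda)\ge t:=n^{c_*}.\tag{18}$$

We use the following observation. Suppose that $a+1$ intervals have lengths and mutual distances at least $cw$, where $nw/\log n\to\infty$. Suppose also that the $a$th divided difference of $f$ is at least $c$ in absolute value whenever one argument is taken from each interval. Then, over the design points in these intervals, the squared distance from $f$ to every polynomial of degree less than $a$ is at least $cnw^{2a+1}$. Indeed, there are $cnw$ disjoint tuples of design points with one point in each interval, and each tuple contains a point where the discrepancy is at least $cw^a$.

Suppose now that $L(\lambda)<t$ for some $\lambda$, with $B$ scaled as in (B1). Some $q$th divided difference of $f$ is nonzero. By continuity and the observation, $\mu$ is at distance at least $cn^{1/2}$ from the polynomials of degree less than $q$, and hence so is $\hat\mu$.

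Because $q\le p+1$, polynomial coefficient sequences of degree less than $q$ give such polynomials. Hence $\|\Delta^q\hat b\|\ge cn^{1/2}m^{-q}$. On the other hand, optimality on a cone and Lemma 2 give

$$\lambda\|\Delta^q\hat b\|^2=(\epsilon-u)^t(\mu+u)\le C(nt)^{1/2}.$$

It follows that $\lambda^{1/(2q)}\le Cm(t/n)^{1/(4q)}=o(mt^{-9})$.

Since $r\le q$, there is a fixed subinterval of $[0,1]$ on which $|f^{(r)}|\ge c$. By (3), $D\le Ct^7$, so Lemma 5 produces at most $Ct^9$ pieces. One piece contains at least $cmt^{-9}$ consecutive indices whose B-splines are supported in that subinterval. This number tends to infinity and exceeds $C\lambda^{1/(2q)}$.

By Lemma 5(b) and (c), on this piece $\hat b$ is within squared distance $C(\ell+L)\le Ct$ of a polynomial sequence of degree less than $r$. Consequently, on an interval of length at least $ct^{-9}$ where $|f^{(r)}|\ge c$, both $\hat\mu$ and $\mu$ are within squared distance $Ct$ of a polynomial of degree less than $r$.

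The observation then gives $nt^{-9(2r+1)}\le Ct$. This is false for large $n$, because $(18r+10)c_*<1$. So (18) holds. The argument also applies to the unconstrained fit. ∎

*Proof of Corollaries 1 and 2.* Return to the unscaled $B$. Let $b$ be feasible and put $v=\hat b-b$. The first-order condition for (2) gives

$$L(\lambda)\le\|Bb-\mu\|^2+\lambda\|\Delta^qb\|^2+2\epsilon^tBv-\|Bv\|^2-\lambda\|\Delta^qv\|^2.$$

The last three terms together are at most $\epsilon^tS_\lambda\epsilon$, where $S_\lambda$ is the unconstrained smoother matrix.

A nondecreasing $f\in C^q$, with $q\le p+1$, is within uniform distance $O(m^{-q})$ of a nondecreasing spline of degree $p$ on equally spaced knots (DeVore, 1977). The same holds with "convex" in place of "nondecreasing" (Beatson, 1981). Let $b$ be the coefficient vector of this spline. It is feasible because $p=r+1$.

On any bounded number of adjacent knot intervals, the spline is within $O(m^{-q})$ of a Taylor polynomial of $f$ of degree less than $q$. Local stability of the B-spline basis therefore gives $\|\Delta^qb\|^2=O(m^{1-2q})$.

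Take $\lambda=m^{2q-1}n^{1/(2q+1)}$. The first two terms in the bound are then $O(n^{1/(2q+1)})$. Approximation by piecewise polynomials with $i$ pieces shows that the $(qi+1)$th smallest eigenvalue of $(\Delta^q)^t\Delta^q$ is at least $c(i/m)^{2q}$. Hence

$$E\,\epsilon^tS_\lambda\epsilon=\operatorname{tr}S_\lambda\le q\sum_{i\ge0}\big\{1+c\,i^{2q}n^{-2q/(2q+1)}\big\}^{-1}=O(n^{1/(2q+1)}).$$

Thus $\inf_\lambda L(\lambda)=O_p(n^{1/(2q+1)})$. The remainder $O(n^{0.8c_*})$ obtained in the proof of Theorem 2 is of smaller order, and that part of the proof requires only that $f$ be bounded. Corollary 1 follows.

Corollary 2(i) follows from Theorem 3, the same truncation of the errors, and (18) for both fits. For (ii), the calculation above with ordinary spline approximation gives $L_U=O_p(n^{1/(2q+1)})$, uniformly over bounded subsets of $C^q$. By Theorem 3, the selected fit has loss of this order. Every constrained fit has loss at least $\min_{b\in\mathcal C_r}\|Bb-\mu\|^2$, so with probability tending to one the selected fit is unconstrained. ∎
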